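# The Cost–Degree Threshold for Bounded Degree Arborescences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MINIMUM BOUNDED DEGREE ARBORESCENCE problem, one seeks a cheapest spanning arborescence in which each vertex $v$ has outdegree at most $B_v$. Lau, Naor, Salavatipour and Singh gave a $(2,2B_v+2)$-approximation algorithm for it. We show that, unless P = NP, neither factor 2 can be lowered while the other is kept. More generally, assuming P ≠ NP, we prove that for rational constants $\alpha,\beta\ge 1$ a polynomial time $(\alpha,\beta B_v+O(1))$-approximation algorithm exists if and only if $1/\alpha+1/\beta\le 1$. The lower bound holds even when all degree bounds are equal. It extends to strongly $k$-edge-connected subgraphs of directed multigraphs with outdegree bounds, for every fixed $k$. The matching algorithm is due to Bansal, Khandekar and Nagarajan for $\alpha\ge2$, and we supply one for $1<\alpha<2$.

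## 1. Introduction

Degree constraints make even the simplest network design problems NP-hard, so one looks for solutions that are nearly optimal and nearly feasible. An *$(\alpha,f(B_v))$-approximation algorithm* takes a feasible instance and returns, in polynomial time, a solution in which each vertex $v$ has degree at most $f(B_v)$. Its cost must be at most $\alpha$ times that of the best solution obeying the original bounds $B_v$.

For undirected spanning trees, almost nothing has to be given up. Following Goemans [4], Singh and Lau [10] obtained a $(1,B_v+1)$-approximation algorithm. The directed counterpart is the MINIMUM BOUNDED DEGREE ARBORESCENCE problem. Its input is a digraph with nonnegative arc costs, a root $s$, and outdegree bounds $B_v$. The task is to find a cheapest arborescence that reaches every vertex from $s$ and obeys the bounds. Here the known constant factor algorithms lose a multiplicative factor in both the cost and the degrees.

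We determine exactly which pairs of constant factors can be achieved, assuming P ≠ NP.

### 1.1. Previous Work

Lau, Naor, Salavatipour and Singh [8] introduced iterative relaxation and applied it to directed graphs. Their Theorem 1.2 gives outdegree $2B_v+2$ at cost ratio 2 for $\{0,1\}$-valued intersecting supermodular requirements, which include arborescences. It also gives degrees $3B_v+5$ at cost ratio 3 for crossing supermodular requirements, which include strong $k$-edge-connectivity. Nutov [9] extended such results to weighted degrees.

Bansal, Khandekar and Nagarajan [2] gave a $(1/\epsilon,\lceil B_v/(1-\epsilon)\rceil+4)$-approximation algorithm for every $0<\epsilon\le1/2$ and all intersecting supermodular requirements. When costs are ignored, they find an arborescence with outdegrees at most $B_v+2$, improving on Klein et al. [7]. They also constructed integrality gap examples showing that their trade-off is the best obtainable from the standard linear program; see also the account in [1].

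These examples do not exclude an algorithm based on a stronger relaxation. The only published hardness result we know for the problem is that meeting the degree bounds exactly is NP-hard, by reduction from HAMILTONIAN PATH.

| Cost ratio | Outdegree achieved | Impossible unless P = NP (this paper) |
|---|---|---|
| $\alpha=1$ | – | $f(B)$, for any function $f$ |
| $1<\alpha<2$ | $\frac{\alpha}{\alpha-1}B+3$ (this paper) | $\beta B+O(1)$, for $\beta<\frac{\alpha}{\alpha-1}$ |
| $\alpha=2$ | $2B+2$ [8] | $\beta B+O(1)$, for $\beta<2$ |
| $\alpha>2$ | $\lceil\frac{\alpha}{\alpha-1}B\rceil+4$ [2] | $\beta B+O(1)$, for $\beta<\frac{\alpha}{\alpha-1}$ |

TABLE 1.1. *Results on the Minimum Bounded Degree Arborescence problem.*

### 1.2. Our Results

Throughout, $\alpha$ and $\beta$ are rational constants. The main theorem is the following lower bound.

**THEOREM 1.1.** *Let $\alpha,\beta\ge1$ satisfy $1/\alpha+1/\beta>1$. There is a constant $\kappa>0$ such that, for every integer $B\ge2$, it is NP-hard to distinguish the following cases for a rooted digraph with nonnegative costs.*

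1. *Some spanning arborescence has cost at most $\kappa$ and all outdegrees at most $B$.*
2. *Every spanning arborescence with all outdegrees at most $\beta B$ has cost greater than $\alpha\kappa$.*

*The running time of the reduction is polynomial in $B$ and the length of its input.*

Thus, unless P = NP, there is no $(2,(2-\epsilon)B_v+O(1))$-approximation algorithm and no $(2-\epsilon,2B_v+O(1))$-approximation algorithm. Both factors in the arborescence theorem of [8] are optimal in this sense.

The algorithm of [2] matches Theorem 1.1 for $\alpha\ge2$. Our second theorem covers the remaining range.

**THEOREM 1.2.** *For every $1<\alpha\le2$, the* MINIMUM BOUNDED DEGREE ARBORESCENCE *problem has an $(\alpha,\frac{\alpha}{\alpha-1}B_v+3)$-approximation algorithm.*

Together these results give a complete classification.

**THEOREM 1.3.** *Assume P ≠ NP and let $\alpha,\beta\ge1$. The* MINIMUM BOUNDED DEGREE ARBORESCENCE *problem has an $(\alpha,\beta B_v+O(1))$-approximation algorithm if and only if*
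$$\frac1\alpha+\frac1\beta\le1.$$
*When this inequality fails, even an $(\alpha,\beta B_v+n^{c})$-approximation is impossible on $n$-vertex digraphs, for some $c=c(\alpha,\beta)>0$.*

Since arborescences are a special case, the trade-off of [2] is also optimal for general intersecting supermodular requirements throughout its range $\alpha\ge2$. The lower bound carries over to the other directed problem studied in [8].

**THEOREM 1.4.** *Fix $k\ge1$, and let $\alpha,\beta\ge1$ satisfy $1/\alpha+1/\beta>1$. Unless P = NP, there is no $(\alpha,\beta B_v+O(1))$-approximation algorithm for the minimum cost strongly $k$-edge-connected spanning subgraph of a directed multigraph with outdegree bounds.*

### 1.3. Techniques and Overview

Our building block is adapted from the integrality gap example of [2]. It is a tree with a costly path through its leaves. A node can be entered for free from a vertex of bounded degree, which we call a *hub*. Otherwise the solution must buy the whole part of the path below that node. In [2], a small degree shortage at every depth accumulates until almost the whole path is bought.

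For a hardness result, this shortage must be absent in yes instances and present in no instances. We label the trees by vertices of a hard hypergraph and nest them inside one another. A hub can then serve nodes in several of the trees that enclose it.

In a yes instance, we buy a $\delta$ fraction of the trees, so that every hyperedge contains a $\delta$ fraction of bought labels. The hubs freed in the innermost trees absorb an extra load of $\delta B$ per hub from the enclosing trees. Some of those trees are also bought, which leaves room for $\delta^2B$ more, and so on. The total load that can be placed on the hubs approaches
$$(1+\delta+\delta^2+\cdots)B=\frac{B}{1-\delta}.$$

In a no instance, any solution that leaves a constant fraction of the cost unbought faces this entire load on a constant fraction of the groups of hubs. The shortage then accumulates as in [2]. The resulting gaps approach $1/\delta$ in cost and $1/(1-\delta)$ in degree.

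## 2. Hardness of Bounded Degree Arborescences

In this section we prove Theorem 1.1. We write $[r]=\{1,\dots,r\}$.

### 2.1. The Starting Problem

Call a hypergraph $H=(U,\mathcal E)$ *$(\theta,\sigma)$-spread* if every set of at least $\theta|U|$ vertices contains at least $\sigma|\mathcal E|$ hyperedges. We reduce from the following problem.

**LEMMA 2.1.** *For $0<\delta_1<\delta_2<1$ there are integers $r\ge t\ge\delta_1r$ with the following property. For every $\theta>0$ there is $\sigma>0$ such that it is NP-hard to distinguish these cases for an $r$-uniform hypergraph $H=(U,\mathcal E)$ without isolated vertices.*

* *Yes: some $A\subseteq U$ with $|A|\le\delta_2|U|$ contains at least $t$ vertices of every hyperedge.*
* *No: $H$ is $(\theta,\sigma)$-spread.*

Guruswami and Lee [6] prove a stronger statement of this kind for rainbow colorings. We derive the form we need from hypergraph vertex cover, using a lemma that will be needed again later.

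Consider finite sets of *states* at levels $0,\dots,M$, with one state at level 0. Suppose that each state $X$ of level less than $M$ and each $u\in U$ determine a distribution $P_{X,u}$ on the next level.

* A *walk* starts at level 0. From $X$ it chooses a uniform $u\in U$ and moves to a sample of $P_{X,u}$.
* A *branching walk* instead chooses a uniform hyperedge $e$ at $X$, and continues independently from a sample of $P_{X,u}$ for each $u\in e$. It has $r^M$ endpoints.

**LEMMA 2.2.** *Let $H$ be $r$-uniform and $(\theta,\sigma)$-spread, where $r\ge2$. Let $\mathcal G$ be a set of states of level $M$. If the walk ends in $\mathcal G$ with probability greater than $2M\theta$, then all endpoints of the branching walk lie in $\mathcal G$ with probability at least $(\sigma\theta^r)^{r^M}$.*

*Proof.* Call the states in $\mathcal G$ good. Working backwards, call a state $X$ of smaller level good if, for at least $\theta|U|$ vertices $u$, the distribution $P_{X,u}$ gives the good states probability at least $\theta$.

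The walk moves from a state that is not good to a good state with probability at most $2\theta$. The hypothesis therefore implies that the initial state is good.

From a good state, all $r$ successors in the branching walk are good with probability at least $\sigma\theta^r$. There are at most $r^M$ branching steps, and the bound follows. ∎

*Proof of Lemma 2.1.* We use the theorem of Dinur, Guruswami, Khot and Regev [3], in the bounded degree form stated in [5, Theorem 5]. For every $q\ge3$ and $\xi>0$ there is $D$ such that, given a $q$-uniform hypergraph with $n$ vertices and maximum degree at most $D$, it is NP-hard to distinguish these cases:

* there is a vertex cover of size at most $(1+\xi)n/(q-1)$;
* every independent set has size at most $\xi n$.

Choose $T$ with $\delta_1<1-e^{-T}<\delta_2$. For a sufficiently large $q$ and $N=\lceil Tq\rceil$,
$$1-\Big(1-\frac1q\Big)^N\ge\delta_1,\qquad 1-\Big(1-\frac1{q-2}\Big)^N\le\delta_2 .$$
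Put $r=q^N$ and $t=q^N-(q-1)^N$. Given $\theta\le 1$, put $\theta_0=\theta/(3N)$ and $\xi=\min\{\theta_0/4,1/(2q)\}$.

If more than $\xi n$ vertices are isolated, the input is a yes instance, and we replace it by a single hyperedge. Otherwise we delete the isolated vertices. Call the result $H_0=(U_0,\mathcal E_0)$.

In the yes case, $H_0$ has a vertex cover of size at most $|U_0|/(q-2)$, by the choice of $\xi$. In the no case, a set of $\theta_0|U_0|\ge2\xi n$ vertices contains at least $\xi n$ hyperedges. Otherwise, deleting one vertex from each would leave too large an independent set. Since $|\mathcal E_0|\le Dn$, the hypergraph $H_0$ is $(\theta_0,\xi/D)$-spread.

Let $U=U_0^N$. Consider the $N$-step branching walk for $H_0$ whose states are sequences, and in which choosing $u$ appends $u$ to the sequence. For each of its equally likely outcomes, make the $q^N$ endpoints a hyperedge of $H$. This takes polynomial time and leaves no isolated vertices.

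In the yes case, let $A$ consist of the sequences with some entry in the vertex cover. Then $|A|\le\delta_2|U|$, and at most $(q-1)^N$ vertices of any hyperedge lie outside $A$. In the no case, $\theta>2N\theta_0$, so Lemma 2.2 shows that $H$ is $(\theta,\sigma)$-spread for a constant $\sigma>0$. ∎

### 2.2. The Construction

**Parameters.** Choose rationals $\delta_1,\delta_2$ with
$$1-1/\beta<\delta_1<\delta_2<1/\alpha,$$
and take $r,t$ from Lemma 2.1. Since $1/(1-\delta_1)>\beta$, there is an integer $K$ with
$$\Lambda:=\sum_{i=0}^{K-1}(t/r)^i>\beta .$$
Set
$$\epsilon=1-\alpha\delta_2,\qquad M=\lceil 2K/\epsilon\rceil,\qquad p=\frac{\epsilon}{2\binom MK},\qquad \theta=\frac p{5M}.$$
Take $\sigma$ from Lemma 2.1 for this $\theta$, and set
$$\gamma=1-\beta/\Lambda,\qquad \tau=\frac p2(\sigma\theta^r)^{r^M},\qquad L=\lfloor1/(\gamma\tau)\rfloor+1 .$$
All these constants depend only on $\alpha$ and $\beta$. Let $H=(U,\mathcal E)$ be an instance from Lemma 2.1, and fix an order on the vertices of each hyperedge.

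**Trees.** We build a collection of rooted ordered trees, whose vertices we call *nodes*. Each tree has a *level* in $[M]$ and a *type* in $U$, and its nodes share that level and type. All leaves will have depth $L$. Nodes of smaller depth are *inner*.

The root $s$ of the digraph has level 0. The vertex $s$, and every inner node of level less than $M$, *owns* $|U|$ trees of the next level, one of each type. The *address* of a node of level $m$ is $(j_1,\dots,j_m)$. Here $j_m$ is its depth, and $(j_1,\dots,j_{m-1})$ is the address of the owner of its tree.

Each inner node $X$ will carry a distribution $w(\cdot\mid X)$ on its children. A *descent* starts at the root of a tree and repeatedly moves to a child according to these distributions.

**Tests.** The children of inner nodes are created by *tests*. A test is an outcome of the following experiment.

1. Independently choose a uniform $j\in\{0,\dots,L-1\}^M$ and a uniform $K$-element set $I\subseteq[M]$.
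2. Put $X_\emptyset=s$.
3. For $m=1,\dots,M$ and each string $z\in[r]^{m-1}$, choose a uniform hyperedge $e_z=(u_1,\dots,u_r)$. For each $a\in[r]$, let $X_{za}$ be the endpoint of a descent of $j_m$ steps in the tree of type $u_a$ owned by $X_z$.

The nodes $X_z$ with $|z|\in I$ are the *active* nodes of the test. Each test adds the following private objects.

* For each $y\in[r]^M$, it adds a *hub* $h_y$ attached to $X_y$.
* For each $m\in I$ and $z\in[r]^m$, it gives $X_z$ exactly
$$N_m=B\,t^{i}\,r^{M-m-i}$$
new children, where $i=|\{m'\in I:m'>m\}|$.

As $m$ ranges over $I$, the number $i$ ranges over $0,\dots,K-1$. Every test therefore has $r^M$ hubs and creates exactly
$$\sum_{m\in I}r^mN_m=\Lambda Br^M \tag{2.1}$$
children. Finally, $w(Y\mid X)$ is proportional to the probability of the test that created the child $Y$.

**Order of construction.** These definitions are not circular. Begin with $s$. Whenever $s$ or an inner node is created, also create the roots of the trees it owns, recursively. Then process the vectors $j$ in lexicographic order, enumerating in one round all tests with a given $j$.

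A descent in round $j$ uses $w(\cdot\mid X)$ only for nodes $X$ with addresses $(j_1,\dots,j_{m-1},j')$, where $j'<j_m$. Such a node receives children only in rounds whose vector begins with its address. All those rounds precede round $j$, so its children and its distribution are already final.

Every inner node receives a child. Indeed, $H$ has no isolated vertices, so the node is active in some test whose vector begins with its address.

There are $L^M$ rounds, which is a constant. Each round increases the number of nodes and the bit lengths of the probabilities by at most a polynomial. The construction therefore takes time polynomial in $B$ and the size of $H$. The children of each node are ordered arbitrarily.

**Arcs and costs.** The digraph $G$ has as vertices $s$, the nodes and the hubs. It has the following arcs.

1. A *root arc* from the owner of each tree to the root of that tree.
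2. *Path arcs* from the owner of each tree to its first leaf, and from each leaf to the next leaf.
3. A *return arc* to each inner node from the last leaf below it.
4. An *attachment arc* to each hub from the node to which it is attached.
5. For each test, *service arcs* from $h_y$ to all children that the test gives to $X_z$, for every prefix $z$ of $y$ with $|z|\in I$.

The parent–child pairs of the trees are not arcs of $G$.

Only path arcs have nonzero cost. To define it, generate a *random chain* $X_0=s,X_1,\dots,X_M$ as follows. Choose a uniform $j\in\{0,\dots,L-1\}^M$. Obtain $X_m$ by descending $j_m$ steps in a tree of uniformly random type owned by $X_{m-1}$. Now choose a uniform $m\in[M]$ and continue the descent from $X_m$ to a leaf. The cost of the path arc entering a leaf $\ell$ is the probability of ending at $\ell$. The costs sum to 1.

**Cores and intervals.** For $X$ a node or $X=s$, its *core* consists of the hubs attached to $X$, the nodes of the trees it owns, and recursively the cores of those nodes. Two facts follow from the list of arcs.

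* **(C1)** Every service arc entering a child of $X$ has its tail in the core of $X$.
* **(C2)** Every arc entering the core of $X$ from outside has tail $X$.

Order the vertices of $G$ recursively, starting from $s$. The list of $X$ consists of the lists of its children in order, then its attached hubs, then the lists of the roots of the trees it owns, and finally $X$ itself. Call an arc set *admissible* if it enters every nonempty interval of this order that does not contain $s$. Every spanning arborescence is admissible.

### 2.3. Proof of Theorem 1.1

The analysis consists of two lemmas.

**LEMMA 2.3.** *If $H$ is a yes instance, then $G$ has a spanning arborescence of cost at most $\delta_2$ in which every hub has outdegree at most $B$.*

**LEMMA 2.4.** *If $H$ is a no instance, then every admissible arc set in which each hub has outdegree at most $\beta B$ has cost greater than $\alpha\delta_2$.*

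We first deduce the theorem from them.

*Proof of Theorem 1.1.* It remains only to bound the outdegrees of the vertices that are not hubs. For each such vertex $v$, with outgoing arcs $a_1,\dots,a_d$, add a zero-cost path $v\to v_1\to\cdots\to v_d$ on new vertices. Move the tail of $a_i$ to $v_i$.

All vertices other than hubs now have outdegree at most $2\le B$. Each new vertex has a unique incoming arc. Hence spanning arborescences before and after the change correspond, with the same costs and the same hub outdegrees. Lemmas 2.3 and 2.4 give the theorem with $\kappa=\delta_2$. ∎

*Proof of Lemma 2.3.* Let $A$ be the set from Lemma 2.1. Take all root, return and attachment arcs, and all path arcs of the trees whose type lies in $A$. The random leaf used to define the costs has a uniformly random type. These arcs therefore cost $|A|/|U|\le\delta_2$.

We next choose service arcs, separately for each test. For every $z$ with $|z|<M$, choose a set $A_z\subseteq[r]$ of $t$ positions at which $e_z$ has vertices of $A$. For each active node $X_z$ whose type is not in $A$, put
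$$Q_z=\{y\in[r]^M: z\text{ is a prefix of }y,\ \text{ and }y_m\in A_{y_1\cdots y_{m-1}}\text{ for all }m\in I\text{ with }m>|z|\}.$$
Then $|Q_z|=N_{|z|}/B$. Assign the $N_{|z|}$ children that the test gives to $X_z$ to the hubs $h_y$ with $y\in Q_z$, with $B$ children per hub. Take the corresponding service arcs.

The sets $Q_z$ are pairwise disjoint. Indeed, if $y\in Q_z$, then $|z|$ is the largest $m\in I$ for which the type of $X_{y_1\cdots y_m}$ is not in $A$. Thus every hub has outdegree at most $B$.

We claim that each node $X$, and also $X=s$, reaches its entire core using the chosen arcs. The proof is by downward induction on the level. Attached hubs are reached directly. Consider a tree owned by $X$.

* If its type is in $A$, its leaves are reached by path arcs and its inner nodes by return arcs.
* Otherwise, its root is reached by the root arc. Whenever an inner node of the tree is reached, so is its core, by induction. By (C1), the chosen service arcs then reach all its children.

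In both cases all nodes of the tree are reached, and hence so are their cores. This proves the claim. Taking $X=s$ shows that the chosen arcs contain a spanning arborescence. ∎

For the proof of Lemma 2.4, fix an admissible set $F$. Call a node *paid* if $F$ contains the path arc entering every leaf of its subtree. The children of a paid node are paid.

**CLAIM 2.5.** *Let $Y$ be a node that is not the root of its tree. If no service arc of $F$ enters $Y$, then $Y$ is paid.*

*Proof.* Let $\ell$ be a leaf of the subtree of $Y$, and let $S$ be the interval from $\ell$ to $Y$. It consists of the nodes $Z$ in the subtree of $Y$ whose last leaf is not before $\ell$, together with their cores.

By (C2), no arc from outside $S$ enters one of these cores. The return arc into such a node $Z$ has its tail in $S$. If $Z\ne Y$, then the parent of $Z$ is in $S$, so by (C1) all service arcs into $Z$ have their tails in $S$. None of these nodes receives a root arc. The only path arc entering $S$ is the one into $\ell$.

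Thus an arc entering $S$ is either the path arc into $\ell$ or a service arc into $Y$. Since $F$ is admissible, it contains the former. ∎

**CLAIM 2.6.** *If $H$ is a no instance and $c(F)\le1-\epsilon$, then with probability at least $\tau$ all active nodes of a random test are unpaid.*

*Proof.* Consider the random chain $X_1,\dots,X_M$. If $X_m$ is paid, every continuation of the descent ends at a leaf whose path arc belongs to $F$. The expected fraction of paid nodes in the chain is therefore at most $c(F)\le1-\epsilon$.

Consequently, with probability at least $\epsilon/2$, the chain has at least $\epsilon M/2\ge K$ unpaid nodes. Choose an independent uniform $K$-element set $I\subseteq[M]$, and call the chain *clean* if $X_m$ is unpaid for every $m\in I$. The chain is clean with probability at least $\epsilon/(2\binom MK)=p$.

It follows that, with probability at least $p/2$ over $(j,I)$, the conditional probability of being clean is at least $p/2>2M\theta$. Fix such a pair $(j,I)$. The chain is now a walk in the sense of Lemma 2.2, and the test is the corresponding branching walk. The node $X_M$ determines the chain through successive owners, so being clean is a property of the endpoint.

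By Lemma 2.2, all $r^M$ chains of the test are clean with conditional probability at least $(\sigma\theta^r)^{r^M}$. Multiplying by $p/2$ gives the claim. ∎

*Proof of Lemma 2.4.* Suppose that every hub has outdegree at most $\beta B$ in $F$, and that $c(F)\le\alpha\delta_2=1-\epsilon$. Choose a random test. Choose $Y$ uniformly among the children it creates, and let $X$ be the parent of $Y$. We bound
$$\rho=\Pr[X\text{ is unpaid and }Y\text{ is paid}]$$
in two ways.

The children created by a test receive service arcs only from the hubs of that test, and $F$ contains at most $\beta Br^M$ arcs leaving those hubs. By (2.1) and Claim 2.5, at least a fraction $1-\beta/\Lambda=\gamma$ of these children are paid. This holds for every test, and the parents of these children are active. Claim 2.6 therefore gives
$$\rho\ge\gamma\tau .$$

For the upper bound, recall that all tests create the same number of children. Hence the conditional distribution of $Y$ given $X$ is exactly $w(\cdot\mid X)$.

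Next consider the distribution of $X$. We have $X=X_z$ for a random string $z$, whose distribution given the test depends only on $I$. Condition on $I$ and $z$, and put $m=|z|$. The tree containing $X_z$ is independent of $j_m$. Within that tree, $X_z$ is obtained by a descent of $j_m$ steps, where $j_m$ is uniform in $\{0,\dots,L-1\}$.

Combining the last two paragraphs, $(X,Y)$ has the same distribution as $(Z_i,Z_{i+1})$. Here $Z_0,\dots,Z_L$ is a full descent in a suitably distributed random tree, and $i$ is independent and uniform in $\{0,\dots,L-1\}$. A descent passes from an unpaid node to a paid node at most once. Thus
$$\rho\le1/L<\gamma\tau,$$
a contradiction. ∎

## 3. Hardness of Strongly $k$-Edge-Connected Subgraphs

Lemma 2.4 uses only the cuts given by intervals. This lets us raise the connectivity without affecting the argument.

*Proof of Theorem 1.4.* Suppose there is an $(\alpha,\beta B_v+C)$-approximation algorithm. Choose $\beta'>\beta$ with $1/\alpha+1/\beta'>1$, and an integer $B\ge2$ with $\beta(B+k)+C\le\beta'B$. Construct the digraph $G$ of Section 2.2 for $\alpha,\beta',B$.

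Add a zero-cost arc from every other vertex to $s$. Also add $k-1$ zero-cost copies of the directed Hamiltonian cycle that follows the order of Section 2.2. Give the hubs outdegree bound $B+k$. Give every other vertex a bound equal to its full outdegree.

In the yes case, take the arborescence from Lemma 2.3 and all added arcs. The arborescence and the arcs to $s$ form a strongly connected subgraph. Each copy of the cycle contributes one more arc entering every nonempty proper vertex set. We obtain a feasible solution of cost at most $\delta_2$.

In the no case, exactly $k-1$ added arcs enter each nonempty interval that avoids $s$. The original arcs of any strongly $k$-edge-connected spanning subgraph therefore form an admissible set. By Lemma 2.4, such a subgraph costs more than $\alpha\delta_2$ if its hub outdegrees are at most $\beta'B$. Checking the output of the algorithm thus distinguishes the two cases. ∎

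## 4. Arborescences with Cost Ratio Below Two

We now prove Theorem 1.2, using the iterative relaxation method of [8] and fractional token counting in the manner of [2]. Put $\eta=1-1/\alpha\le1/2$.

The algorithm maintains a set $F$ of chosen arcs, a set $E$ of undecided arcs, and a set $W$ of constrained vertices with residual bounds $B'_v$. A nonempty set $S\subseteq V-s$ is *uncovered* if no arc of $F$ enters it. The residual linear program is
$$
\begin{aligned}
\text{(LP)}\qquad\text{minimize }&\sum_{e\in E}c_ex_e\\
\text{subject to }&x(\delta^{in}(S))\ge1&&\text{for all uncovered }S,\\
&x(\delta^{out}(v))\le B'_v&&\text{for all }v\in W,\\
&x_e\ge0&&\text{for all }e\in E.
\end{aligned}
$$
It is solvable in polynomial time, since separation reduces to minimum cut. Call an arc *small* if $x_e<\eta$.

> 1. Set $F\leftarrow\emptyset$, $W\leftarrow V$, and $B'_v\leftarrow B_v$ for all $v$.
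> 2. While an uncovered set exists:
>    - (a) Compute a basic optimal solution $x$ of (LP), and delete the arcs with $x_e=0$.
>    - (b) If some arc $e$ has $x_e\ge1-\eta$, move it to $F$. If its tail $v$ is in $W$, subtract $x_e$ from $B'_v$.
>    - (c) Otherwise, remove from $W$ a vertex with at most three small outgoing arcs.
> 3. Return a spanning arborescence contained in $F$.

FIG. 4.1. *The algorithm for $1<\alpha\le2$.*

The following lemma guarantees progress.

**LEMMA 4.1.** *Suppose an uncovered set exists, and $x$ is a basic solution of (LP) with $0<x_e<1-\eta$ for all $e\in E$. Then some $v\in W$ has at most three small outgoing arcs.*

*Proof of Theorem 1.2.* By Lemma 4.1, every iteration removes an arc or a degree constraint. After each step, the restriction of $x$ to the remaining arcs is feasible. A chosen arc costs at most $\alpha c_ex_e$, while the LP value falls by at least $c_ex_e$. The total cost is therefore at most $\alpha$ times the initial LP value.

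While $v\in W$, every chosen arc leaving $v$ uses at least $1-\eta\ge\eta$ of its bound. So at most $(B_v-B'_v)/\eta$ such arcs have been chosen. When $v$ is removed from $W$, at most $B'_v/\eta+3$ undecided arcs leave it. Its final outdegree is at most $B_v/\eta+3=\frac{\alpha}{\alpha-1}B_v+3$. ∎

*Proof of Lemma 4.1.* If two uncovered sets have a common vertex, their union and intersection are uncovered. Standard uncrossing, as in [8, Lemma 3.8], gives a laminar family $\mathcal L$ of tight uncovered sets and a set $W'\subseteq W$ of tight degree constraints. Their constraint vectors are linearly independent, and
$$|E|=|\mathcal L|+|W'|. \tag{4.1}$$

Suppose every $v\in W$ has at least four small outgoing arcs. Then $|W|\le|E|/4$ and $E\neq\emptyset$, so $\mathcal L\ne\emptyset$.

We first record a numerical fact. Suppose a set of arcs has total value at least an integer $g\ge1$, and consists of $b$ small arcs and $a$ other arcs. Then
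$$a+\tfrac23b\ge g+1. \tag{4.2}$$
This is clear if $a>g$. Otherwise put $d=g-a\ge 0$. From $a(1-\eta)+b\eta>g$ we get $b>d/\eta+a\ge2d+a$. If $d=0$, this gives $b\ge2$. If $d\ge1$, it gives $b\ge2d+1$. In both cases $\frac23b\ge d+1$, which proves (4.2).

View $\mathcal L\cup\{V\}$ as a tree under inclusion. For a member $S$ with $m\ge1$ children, let $E_S$ consist of the arcs that have their tail in $S$ and enter a child of $S$. These sets are pairwise disjoint, because $S$ is the smallest member containing both ends of any arc in $E_S$. Tightness gives $x(E_S)\ge m-1$ for $S\ne V$, and $x(E_V)=m$.

Suppose $S\ne V$ has a single child $R$. Then $E_S\ne\emptyset$. Otherwise $\delta^{in}(R)\subseteq\delta^{in}(S)$, and tightness would make the two constraint vectors equal. *Reserve* one arc of $E_S$. Its tail lies in $S\setminus R$, so $S$ is the smallest member containing that tail. Hence each vertex is the tail of at most one reserved arc.

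Give every arc one token. A small arc that is not reserved gives one third of its token to its tail. Each arc of $E_S$ gives whatever it has left to $S$.

Every $v\in W$ receives at least one token. By (4.2) and the reservation rule, each member of $\mathcal L$ receives at least as many tokens as it has children, and $V$ receives at least one more than its number of children. Therefore $|E|\ge|\mathcal L|+1+|W|$, contradicting (4.1). ∎

*Proof of Theorem 1.3.* If $1/\alpha+1/\beta\le1$, then $\alpha>1$ and $\beta\ge\alpha/(\alpha-1)$. Apply Theorem 1.2 when $\alpha\le2$, and the algorithm of [2] with $\epsilon=1/\alpha$ otherwise.

If $1/\alpha+1/\beta>1$, choose $\beta'>\beta$ with $1/\alpha+1/\beta'>1$. Apply the reduction of Theorem 1.1 for $\alpha,\beta'$, with $B$ equal to the length of its input. The resulting digraph has $n\le B^a$ vertices, for a constant $a=a(\alpha,\beta')$. With $c=1/(2a)$, all sufficiently long inputs satisfy
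$$\beta B+n^c\le\beta B+\sqrt B\le\beta'B.$$
An $(\alpha,\beta B_v+n^c)$-approximation algorithm would therefore distinguish the two cases of Theorem 1.1. The same holds with any additive constant in place of $n^c$. ∎

## 5. Concluding Remarks

Assuming P ≠ NP, the achievable pairs of constant factors for bounded degree arborescences are exactly those with $1/\alpha+1/\beta\le1$. The guarantee of [8] is the symmetric point on the boundary of this region. What remains for improvement at that point is its additive constant.

For crossing supermodular requirements the threshold is still open. Theorem 1.4 shows that cost ratio 3 requires degree factor at least $3/2$, whereas [8] achieves factor 3 for indegrees and outdegrees simultaneously. It would also be interesting to extend Theorem 1.2 to all intersecting supermodular requirements. Finally, our reduction relies on the directions of the arcs and gives no lower bound for the undirected edge-connectivity theorem of [8].

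## References

[1] N. Bansal, R. Khandekar, J. Könemann, V. Nagarajan, and B. Peis, *On generalizations of network design problems with degree bounds*, Math. Program., 141 (2013); arXiv:1003.2977.

[2] N. Bansal, R. Khandekar, and V. Nagarajan, *Additive guarantees for degree-bounded directed network design*, SIAM J. Comput., 39 (2009).

[3] I. Dinur, V. Guruswami, S. Khot, and O. Regev, *A new multilayered PCP and the hardness of hypergraph vertex cover*, SIAM J. Comput., 34 (2005).

[4] M. X. Goemans, *Minimum bounded degree spanning trees*, in Proc. FOCS, 2006.

[5] V. Guruswami and E. Lee, *Inapproximability of H-transversal/packing*, arXiv:1506.06302.

[6] V. Guruswami and E. Lee, *Strong inapproximability results on balanced rainbow-colorable hypergraphs*, Combinatorica, 38 (2018).

[7] P. N. Klein, R. Krishnan, B. Raghavachari, and R. Ravi, *Approximation algorithms for finding low-degree subgraphs*, Networks, 44 (2004).

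[8] L. C. Lau, J. Naor, M. R. Salavatipour, and M. Singh, *Survivable network design with degree or order constraints*, SIAM J. Comput., 39 (2009).

[9] Z. Nutov, *Approximating directed weighted-degree constrained networks*, Theoret. Comput. Sci., 412 (2011).

[10] M. Singh and L. C. Lau, *Approximating minimum bounded degree spanning trees to within one of optimal*, in Proc. STOC, 2007.
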